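# Near-optimal Tracking of Low-rank Minimizers with a Budget of Matrix–vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the minimizer of a time-varying composite function can be tracked when the proximal operator calls for a singular value decomposition, and only $m$ products of the current gradient with a vector are affordable per time step. The smooth term is strongly convex with condition number $\kappa$, and the nonsmooth term is convex and orthogonally invariant. The minimizers have rank at most $r$ and move by at most $\sigma$ per step; they are bounded, as are the gradients there. The costs are fixed in advance but may otherwise change arbitrarily, and no spectral gap is assumed.

For exact gradients and unit scale, the best achievable expected tracking error is shown to be of order $\sigma+\sqrt{\sigma}/m$, up to logarithms and factors polynomial in $\kappa$ and $r$. The upper bound requires $m$ to exceed a threshold polynomial in $\kappa$, $r$ and the logarithms. The lower bound holds for all randomized algorithms in polynomially large dimension. Up to the same factors, the two bounds determine the best trade-off between the sampling interval and the effort spent on the proximal operator.

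## I. Introduction and Problem Formulation

Online proximal-gradient methods follow the solution of an optimization problem that is sampled every $\Delta$ seconds. This paper concerns the matrix problem

$$\min_{X\in\mathbb R^{n_1\times n_2}} f_k(X):=g_k(X)+h_k(X),\qquad k=1,2,\dots \tag{1}$$

Here $g_k$ is $\mu$-strongly convex and $L$-smooth, $\kappa:=L/\mu$, and $h_k$ is convex and depends only on the singular values of $X$. The minimizer $X_k^\star$ has rank at most $r$ and drifts by at most $\sigma$ per step. The scale of the problem is denoted by $R$; precise assumptions are given in Section III.

Ajalloeian, Simonetto and Dall'Anese [1] analyzed the online proximal-gradient method with gradient errors of size $\gamma$ and proximal errors of size $\gamma_\epsilon$. They bounded its asymptotic tracking error by

$$\frac{\alpha\gamma+\gamma_\epsilon+\rho\sigma}{1-\rho}, \tag{2}$$

where $\alpha$ is the step size and $\rho$ is the contraction factor. They named the singular value decomposition (SVD) as a source of proximal errors. They also observed that a longer interval $\Delta$ buys a smaller $\gamma_\epsilon$ at the price of a larger $\sigma$.

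To find the best such trade-off, one must charge for precision and compare all algorithms. The usual unit of work for a large SVD is the matrix–vector product, so we allow $m$ products with the current gradient per interval. A Krylov method restarted at every step resolves singular values near the threshold to a precision of about $R/m^2$ [7]. With this value of $\gamma_\epsilon$, the bound (2) does not vanish as $\sigma\to0$.

It is not evident that a warm start can do better. As in [1], only the minimizer is assumed to move slowly, so the matrices to be decomposed at consecutive times may be far apart.

*Example 1: Regression from a stream.* Let $g_k$ be a ridge-regularized least-squares cost on the $k$-th batch of data, and let $h_k$ be a nuclear-norm penalty or constraint. A product with the gradient is one pass over the batch, which is discarded when the next batch arrives.

*Example 2: Low-rank denoising.* With $g_k(X)=\frac\mu2\|X-Y_k\|_F^2$ and $h_k=\lambda\|\cdot\|_*$, problem (1) asks for the singular value thresholding of $Y_k$. The part of $Y_k$ below the threshold may be renewed at every step.

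Inexact proximal steps and their cost were studied for static problems in [2], [3]. Online methods with inexact gradients were analyzed in [4], and limits in terms of full gradient or proximal-gradient steps appear in [5], [6]. Matrix–vector complexity has been studied for a fixed matrix [7]–[9], and drifting subspaces have been studied under a spectral gap [10]. For linear costs and a fixed comparator, [11] avoids eigendecompositions, and [12] obtains nearly optimal regret from Oja's iteration with a random real step size. These works do not determine the tracking error for (1) under a budget of products. The contributions of this paper are as follows.

- An online proximal method is given whose expected tracking error is $\mathcal O(\sigma+\gamma/\mu+\sqrt{R\sigma}/m)$, up to logarithms and powers of $\kappa$ and $r$ in the last term. It requires $m$ to exceed a threshold made of such factors. The precision $R/m^2$ is thereby replaced by its geometric mean with the drift.
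- In polynomially large dimension, every randomized algorithm incurs an error of at least this order, unless that order exceeds the trivial bound $R$.
- The best sampling interval follows, up to the same factors.

*Notation.* The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. A superscript $*$ denotes the conjugate transpose, $\jmath^2=-1$, and $\mathsf T_q$ is the Chebyshev polynomial of degree $q$. We set $n:=n_1+n_2$. The letters $c,C$ denote positive absolute constants.

## II. Online Inexact Algorithm

The access to the costs is described first, followed by the substitute for the SVD and by the algorithm.

*Products and gradient errors.* During interval $k$, an algorithm may make $m$ adaptive queries. A query specifies a matrix $X$ and a real vector $v$. It returns $\tilde\nabla g_k(X)v$ or $\tilde\nabla g_k(X)^{\mathsf T}v$, where

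$$\tilde\nabla g_k(X)=\nabla g_k(X)+e_k(X),\qquad \|e_k(X)\|_F\le\gamma .$$

The function $h_k$ is known during the interval, and past costs cannot be queried. Arithmetic is exact, and only queries are counted.

Since the queries occupy the interval, the output $X_k$ may use only the intervals before $k$. This differs from the convention of [1] by one step, which changes the tracking error by at most $\sigma$.

*Frames.* A frame is a matrix $V=[v_1,\dots,v_r]\in\mathbb C^{n\times r}$ with orthonormal columns. Define

$$\mathcal D(G):=\begin{bmatrix}0&G\\G^{\mathsf T}&0\end{bmatrix}.$$

Let $W=\sum_{i\le r}s_ia_ib_i^{\mathsf T}$ be an SVD with $s_1\ge\dots\ge s_r\ge0$. Write $s_i(W):=s_i$ and $u_i(W):=(a_i;b_i)/\sqrt2$. The vectors $u_i(W)$ form the *frame of $W$*. Conversely, for a frame with columns $v_i=(a_i;b_i)$ and for $s\in\mathbb R_+^r$, put

$$Y(V,s):=2\,\mathrm{Re}\sum_{i\le r}s_ia_ib_i^* .$$

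*Parameters.* With $C_0$ a sufficiently large absolute constant, set

$$\ell:=\log\frac{4n\kappa R}{\sigma},\quad \delta:=e^{-\ell},\quad \Lambda:=5LR,\quad N:=\lceil6\kappa\ell\rceil,\quad m_0:=168\,C_0\kappa r^3\ell^3 .$$

For $m\ge m_0$, set further

$$\eta:=\frac{\min\{(m/m_0)^2,\delta^{-3}\}}{\Lambda},\quad q:=\lceil C_0r^2\ell^2\sqrt{\eta\Lambda}\rceil,\quad K:=\frac{54r^2\ell}{\eta\mu},\quad T:=\lceil\sqrt{K/\sigma}\rceil .$$

*Frame update.* A frame carries a random number $z=\eta(1+\jmath\theta)$, where $\theta\in\mathbb R$ has density

$$\beta(\theta)=\frac{\pi}{2(\cosh\pi\theta+1)}. \tag{3}$$

Given a real symmetric matrix $A$ with $\|A\|\le\Lambda$, the update perturbs the frame and multiplies it, approximately, by $e^{-zA}$.

**[F1]** Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$. Compute the Ritz pairs of $A$ on $\mathcal K:=\mathrm{range}[\Omega,A\Omega,\dots,A^q\Omega]$. Let $b_r$ be the $r$-th smallest Ritz value, and let $P$ project onto the Ritz vectors with value at most $b_r-4/\eta$. Put

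$$A':=PAP+(I-P)A(I-P),\qquad b:=b_r-8/\eta .$$

**[F2]** Let $\psi$ be the degree-$q$ truncation of the Chebyshev series of $t\mapsto e^{-zt}$ on $[0,10\Lambda]$. Put

$$M:=e^{-z(A'-bI)}P+\psi(A'-bI)(I-P).$$

**[F3]** Draw $\Xi\in\mathbb C^{n\times r}$ with independent circular complex Gaussian entries of variance $1/n$. Replace $V$ by the Gram–Schmidt orthonormalization of $M(V+\delta\Xi)$, completed arbitrarily if it is rank deficient.

The density (3) comes from the multivariate Golden–Thompson inequality [14]. It prevents noncommuting factors from cancelling one another's growth. A fixed real step size, by contrast, can fail even for linear costs [13]. The perturbation plays the role of the fixed-share step of [15].

---

**Online proximal algorithm with a budget of products**

Initialize $\bar X=0$, and divide time into epochs of $T$ steps. For each epoch:

**[S1]** Draw $\theta^1,\dots,\theta^N$ independently from (3), and draw a time $k^\circ$ uniformly from the epoch. Set each of $V^1,\dots,V^N$ to the frame of $\bar X$.

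**[S2]** At each time $k$ of the epoch, output $X_k=\bar X$ and set $Z_k^0=0$. For $p=1,\dots,N$, update $V^p$ by [F1]–[F3], using $\theta^p$ and

$$A=\mathcal D\big(\tilde\nabla g_k(Z_k^{p-1})-\tfrac{2\mu}3Z_k^{p-1}\big).$$

With $v_i$ the columns of the updated frame, compute

$$s=\arg\min_{s\ge0,\ \|s\|\le R}\ \sum_i s_i\,v_i^*Av_i+\tfrac\mu3\|s\|^2+h_k(\mathrm{diag}\,s), \tag{4a}$$

$$Z_k^p=\big(1-\tfrac1{3\kappa}\big)Z_k^{p-1}+\tfrac1{3\kappa}Y(V^p,s). \tag{4b}$$

**[S3]** Replace $\bar X$ by a best rank-$r$ approximation of $Z_{k^\circ}^N$.

---

Here $\mathrm{diag}\,s$ is padded with zeros to size $n_1\times n_2$. Step (4) is the relaxed low-rank proximal step of [16], see also [17], with the frame in place of the singular vectors. Assigning one online learner to each inner iteration follows [18].

One inner iteration multiplies $A$ by at most $r(q+1)+2rq+2r$ real vectors, at two queries each. A time step therefore uses at most $12Nrq\le m$ queries. All iterates can be kept in factored form.

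## III. Performance Analysis

Performance is measured by the tracking error

$$\mathcal E:=\limsup_{k\to\infty}\mathbb E\|X_k-X_k^\star\|_F ,$$

where the expectation is over the randomness of the algorithm. Throughout, $1\le r\le\min\{n_1,n_2\}$, $0<\sigma\le R$ and $0\le\gamma\le LR$.

**Assumption 1.** Each $g_k$ is $\mu$-strongly convex with an $L$-Lipschitz gradient in the Frobenius norm.

**Assumption 2.** Each $h_k$ is closed, convex and proper, and $h_k(O_1XO_2)=h_k(X)$ for all orthogonal $O_1,O_2$.

**Assumption 3.** The functions $g_k,h_k,e_k$ are fixed in advance, and for all $k$,

$$\mathrm{rank}\,X_k^\star\le r,\quad \|X_k^\star\|_F\le R,\quad \|\nabla g_k(X_k^\star)\|\le LR,\quad \|X_{k+1}^\star-X_k^\star\|_F\le\sigma .$$

For $h_k=\lambda\|\cdot\|_*$, the bound on the gradient holds whenever $\lambda\le LR$.

The following lemma is the main tool. It shows that one frame competes with any slowly moving low-rank matrix, however fast the matrices $A_k$ change.

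**Lemma 1.** Fix real symmetric matrices $A_1,\dots,A_T$ of norm at most $\Lambda$. Fix matrices $W_0,\dots,W_T$ of rank at most $r$ and Frobenius norm at most $R$. Let $V_0$ be the frame of $W_0$. Draw $\theta$ once, and obtain $V_k$ from $V_{k-1}$ and $A_k$ by [F1]–[F3]. Then

$$\mathbb E\sum_{k=1}^T\sum_{i=1}^r s_i(W_k)\big[v_{k,i}^*A_kv_{k,i}-u_i(W_k)^{\mathsf T}A_ku_i(W_k)\big]\le\frac{27r^2\ell}{\eta}\sum_{k=1}^T\|W_k-W_{k-1}\|_F+\mu\sigma^2T .$$

*Proof.* See Appendix B.

**Theorem 1.** Let Assumptions 1–3 hold, and let $m\ge m_0$. The algorithm of Section II makes at most $m$ queries per step and satisfies

$$\mathcal E\le C\left(\sigma+\frac\gamma\mu+\kappa r^4\ell^{7/2}\,\frac{\sqrt{\kappa R\sigma}}{m}\right). \tag{5}$$

*Proof.* See Appendix C.

The next result limits every algorithm, regardless of its memory, its arithmetic and the rank of its outputs.

**Theorem 2.** Let $m\ge1$ and $n_1=n_2=d\ge C(\kappa rR/\sigma)^4$. For every randomized algorithm with $m$ queries per step, there is a problem satisfying Assumptions 1–3 on which

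$$\mathcal E\ge c\,\min\left\{R,\ \sigma+\frac\gamma\mu+r^{1/4}\sqrt{\log d}\ \frac{\sqrt{\kappa R\sigma}}{m}\right\}. \tag{6}$$

The problem can be taken in the form of Example 2, with $\lambda\ge0$.

*Proof.* See Appendix D.

The first two terms of (5) and (6) agree up to absolute constants. The last terms agree up to logarithms and a factor $\kappa r^{15/4}$. The exact powers of $\kappa$ and $r$ are not determined here, and no upper bound is claimed for $m<m_0$.

For fixed $\kappa$ and $r$ and exact gradients, a polylogarithmic budget already gives an error of order $\sqrt{R\sigma}$, up to logarithms. An error proportional to $\sigma$, which (2) provides for an exact proximal operator, requires at least order $\sqrt{R/\sigma}$ products per step in large dimension.

## IV. Illustration: Choice of the Sampling Interval

Suppose that one product takes $\tau$ seconds and that the minimizer moves at speed at most $v$. Then $m=\Delta/\tau$ and $\sigma=v\Delta$. Let $\gamma=0$, regard $\kappa$ and $r$ as constants, and let $d\ge C(\kappa rR/(v\tau))^4$.

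For $m\ge m_0$ and $v\Delta\le R$, Theorems 1 and 2 show that the best worst-case error is, up to logarithms,

$$v\Delta+\tau\sqrt{Rv/\Delta}.$$

By (6) and the inequality of arithmetic and geometric means, no interval with $\tau\le\Delta\le R/v$ permits a worst-case error below $c(Rv^2\tau^2)^{1/3}$. This order is attained, up to logarithms, at

$$\Delta^\star\asymp(R\tau^2/v)^{1/3},$$

provided that $\Delta^\star/\tau\ge m_0$.

Lengthening the interval, as suggested in [1], therefore pays off until $\Delta^\star$ and not beyond it. At $\Delta^\star$, the drift $\sigma$ and the restart precision $R/m^2$ are of the same order. The gain of Theorem 1 over restarting arises when the data stream imposes a shorter interval.

## Appendix

### A. Results for the frame update

Fix $i\le r$. For $V\in\mathbb C^{n\times r}$, let $\wedge V\in\bigwedge^i\mathbb C^n$ be the exterior product of its first $i$ columns. A matrix $M$ induces a map $M^\wedge$ with $\wedge(MV)=M^\wedge(\wedge V)$. For symmetric $A$, define the Hermitian map $A^{[i]}$ by $(e^{tA})^\wedge=e^{tA^{[i]}}$. Then $\|A^{[i]}\|\le i\|A\|$, and for every frame $V$,

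$$(\wedge V)^*A^{[i]}(\wedge V)=\sum_{j\le i}v_j^*Av_j. \tag{7}$$

Let $\tilde\omega:=\wedge(V+\delta\Xi)$ for a fixed frame $V$. For every nonzero linear map $B$ on $\bigwedge^i\mathbb C^n$,

$$\mathbb E\|\tilde\omega\|^2\le(1+\delta^2)^i,\qquad \mathbb E\,\|B\tilde\omega\|^{-1}\le\delta^{-2i}/\|B\|. \tag{8}$$

The first bound follows from Hadamard's inequality.

For the second, choose a unit vector $y$ such that $\|B\omega\|\ge\|B\||y^*\omega|$ for all $\omega$. The multilinear form $y^*(w_1\wedge\dots\wedge w_i)$ has a coefficient of modulus at least $n^{-i/2}$. For any nonzero linear form $t$ and any column $\xi$ of $\Xi$,

$$\mathbb E|t(v+\delta\xi)|^{-1}\le\mathbb E|t(\delta\xi)|^{-1}=\frac{\sqrt{\pi n}}{\delta\|t\|},$$

because a centered disc has the largest Gaussian measure among its translates. Apply this to one column at a time, bounding $\|t\|$ below by its modulus on the coordinate vector that belongs to the large coefficient. This gives $\mathbb E|y^*\tilde\omega|^{-1}\le(\sqrt\pi\,n/\delta)^i\le\delta^{-2i}$.

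**Lemma 2.** Suppose that $(V,\theta)$ is independent of $(\Omega,\Xi)$. Let $\omega$ be the exterior product of the updated frame, and let $\hat\omega$ be the normalization of $e^{-z(A')^{[i]}}\tilde\omega$. If $C_0$ is large enough, then

$$\mathbb E\|A-A'\|\le\delta^2\Lambda,\qquad \mathbb E\|\omega\omega^*-\hat\omega\hat\omega^*\|_*\le\delta^{8r}.$$

*Proof.* Put $\vartheta:=1/\eta$ and $\zeta:=\delta^{C_1r}$. Here $C_1$ is a large absolute constant, and $C_0$ is chosen after $C_1$. We use $\delta\le1/8$, $r\le n\le1/\delta$ and $1\le\eta\Lambda\le\delta^{-3}$.

*The Krylov space.* Let $a_1\le\dots\le a_n$ be the eigenvalues of $A$, and let $E$ contain the first $r$ eigenvectors. The Gaussian matrix $E^{\mathsf T}\Omega$ satisfies $\Pr\{\|(E^{\mathsf T}\Omega)^{-1}\|>t\}\le2.35\sqrt r/t$ [21]. Also $\mathbb E\|\Omega\|_F^2=nr$. Hence, with probability at least $1-\zeta$,

$$\|\Omega\|\,\|(E^{\mathsf T}\Omega)^{-1}\|\le\zeta^{-3}.$$

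Work on this event. For $a\in\{a_r,a_r+\vartheta\}$, let $\chi(t):=\mathsf T_q(1+(a-t)/\Lambda)$. This polynomial has modulus at most one at the eigenvalues $\ge a$. For $t\le a-\vartheta$, it is at least $2^{q/\sqrt{\eta\Lambda}-1}\ge\zeta^{-4}$.

Let $y\in\mathrm{range}\,E$ involve only eigenvalues $\le a-\vartheta$. Inverting $\chi(A)$ on those eigenspaces, put

$$x:=\chi(A)\Omega(E^{\mathsf T}\Omega)^{-1}E^{\mathsf T}\chi(A)^{-1}y\in\mathcal K .$$

Then $E^{\mathsf T}x=E^{\mathsf T}y$. The component of $x$ along the remaining eigenvectors with eigenvalue $\ge a$ has norm at most $\zeta\|y\|$.

With $a=a_r+\vartheta$, this produces an $r$-dimensional subspace of $\mathcal K$ whose Rayleigh quotients are at most $a_r+\vartheta+2\Lambda\zeta^2$. Thus

$$a_r\le b_r\le a_r+2\vartheta .$$

With $a=a_r$, it shows that every unit vector in the range of $\Pi$ is within $\zeta$ of $\mathcal K$, where $\Pi$ is the spectral projector of $A$ for $(-\infty,a_r-\vartheta]$.

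*The splitting.* Let $(t,y)$ be a unit Ritz pair retained in $P$, so that $t\le a_r-2\vartheta$. Its residual $w=(A-tI)y$ is orthogonal to $\mathcal K$. The vector $y'=(I-\Pi)y$ is within $\zeta$ of $\mathcal K$, and therefore

$$\vartheta\|y'\|^2\le y'^{\mathsf T}w\le2\Lambda\zeta .$$

Since $(A-tI)\Pi y$ lies in the range of $\Pi$, we have $\|w\|=\mathrm{dist}(w,\mathcal K)\le2\Lambda(\zeta+\|y'\|)$. As $P$ has rank less than $r$,

$$\|A-A'\|\le2\sqrt r\,\Lambda\big(\zeta+\sqrt{2\eta\Lambda\zeta}\big).$$

The bound $\|A'\|\le\Lambda$ always holds, so the first claim follows for large $C_1$.

Next let $(a,u)$ be a unit eigenpair of $A$ with $a\le a_r-5\vartheta$, and put $P':=P_{\mathcal K}-P$. The Ritz values belonging to $P'$ exceed $a+\vartheta$. Hence

$$\vartheta\|P'u\|\le\|P'(A-aI)P_{\mathcal K}u\|\le2\Lambda\zeta ,$$

and so $\|(I-P)u\|\le3\eta\Lambda\zeta$. There are fewer than $r$ such eigenvectors. Every Rayleigh quotient of $A$ on the range of $I-P$ is therefore at least $a_r-6\vartheta\ge b$.

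The spectrum of $A'-bI$ on that range thus lies in $[0,10\Lambda]$. Moreover, the first $r$ Ritz vectors show that $A'-bI$ has at least $r$ eigenvalues $\le8\vartheta$.

*The polynomial.* With probability at least $1-\zeta$, we have $|\theta|\le\log(2/\zeta)$. Put $u:=(5\eta\Lambda(1+\theta^2))^{-1/2}\le1$. On the ellipse $t=\cosh(u+\jmath\varphi)$, one can write $1+t=(x+\jmath y)^2$ with $x,y$ real and $|y|\le u$. Since

$$\mathrm{Re}\big[(1+\jmath\theta)(x+\jmath y)^2\big]\ge-(1+\theta^2)y^2,$$

the function $e^{-5z\Lambda(1+t)}$ has modulus at most $e$ on this ellipse. By [22, Thm. 8.2], its degree-$q$ Chebyshev truncation has error at most $2e\cdot e^{-qu}/(e^u-1)$ on $[-1,1]$. This is at most $\zeta$ when $C_0$ is large.

*The exterior product.* On the two events above, $M$ and $\hat M:=e^{-z(A'-bI)}$ share an orthonormal eigenbasis, and their eigenvalues differ by at most $\zeta$. The $r$ largest singular values of $\hat M$ are at least $e^{-8}$. Expanding products of $i$ eigenvalues gives

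$$\|M^\wedge-\hat M^\wedge\|\le\zeta'\|\hat M^\wedge\|,\qquad \zeta':=(1+e^8\zeta)^r-1 .$$

Put $x:=\zeta'\|\hat M^\wedge\|\|\tilde\omega\|/\|\hat M^\wedge\tilde\omega\|$. Then

$$\|\omega\omega^*-\hat\omega\hat\omega^*\|_*\le\min\{2,4x\}\le3\sqrt x .$$

By (8) and the Cauchy–Schwarz inequality, the expectation in the second claim is at most $4\zeta+3(\zeta'2^r\delta^{-2r})^{1/2}$. This is below $\delta^{8r}$ for large $C_1$. ∎

### B. Proof of Lemma 1

Condition on the matrices $\Omega$ of all $T$ updates. The matrices $A_k'$ are then deterministic. Fix $i\le r$, and write

$$B_k:=(A_k')^{[i]},\qquad \omega_k:=\wedge V_k,\qquad \nu:=\delta^{6i}.$$

Let $\tilde\omega_k$ and $\hat\omega_k$ be as in Lemma 2. Let $\varepsilon_k$ be the conditional expectation of $\|\omega_k\omega_k^*-\hat\omega_k\hat\omega_k^*\|_*$.

*Step 1: A backward recursion.* For $z=\eta(1+\jmath\theta)$, put $Q_{T+1}:=I$ and

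$$G_k:=e^{-\bar zB_k}Q_{k+1}e^{-zB_k},\qquad c_k:=\|G_k\|,\qquad Q_k:=\max\{G_k/c_k,\ \nu\},$$

where the maximum is applied to eigenvalues. These quantities depend only on $\theta$. They satisfy $\nu I\preceq Q_k\preceq I$, and $\log c_k$ is bounded in $\theta$.

The function $t\mapsto\log\|G_k^{1/2}\wedge(V_{k-1}+t\Xi)\|$ is subharmonic, and the law of $\Xi$ is invariant under multiplication by a phase. This gives the first of the two lower bounds below. Jensen's inequality and (8) give the second:

$$\mathbb E_\Xi\log(\tilde\omega_k^*G_k\tilde\omega_k)\ge\log\max\{\omega_{k-1}^*G_k\omega_{k-1},\ \delta^{4i}c_k\}.$$

Since $c_kQ_k\preceq G_k+\delta^{6i}c_kI$, the right side is at least

$$\log c_k+\log(\omega_{k-1}^*Q_k\omega_{k-1})-\delta^2. \tag{9}$$

By Jensen's inequality and the definition of $\hat\omega_k$,

$$2\eta\,\hat\omega_k^*B_k\hat\omega_k\le\log(\hat\omega_k^*e^{2\eta B_k}\hat\omega_k)=\log\|\tilde\omega_k\|^2-\log(\tilde\omega_k^*G_k\tilde\omega_k)+\log(\hat\omega_k^*Q_{k+1}\hat\omega_k).$$

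Define

$$\bar c_k:=\frac{\mathbb E\log c_k}{2\eta},\qquad \phi_k:=-\frac{\mathbb E\log(\omega_{k-1}^*Q_k\omega_{k-1})}{2\eta}\in\Big[0,\frac{3i\ell}\eta\Big].$$

Take expectations, use (8) and (9), and replace $\hat\omega_k$ by $\omega_k$. This yields

$$\mathbb E\,\omega_k^*B_k\omega_k\le-\bar c_k+\phi_k-\phi_{k+1}+d_k, \tag{10}$$

where

$$d_k:=\frac{(i+1)\delta^2}{2\eta}+\Big(i\Lambda+\frac1{2\eta\nu}\Big)\varepsilon_k .$$

By Lemma 2, the unconditional mean of $d_k$ is at most $3i\Lambda\delta^2$.

*Step 2: Bounded matrix potentials.* We construct Hermitian maps $S_k$, with $S_{T+1}=0$, such that

$$0\preceq S_k\preceq\frac{3i\ell}\eta I,\qquad -\bar c_kI\preceq B_k+S_{k+1}-S_k,\qquad \phi_1\le\omega_0^*S_1\omega_0. \tag{11}$$

The construction uses the Wiener–Masani factorization theorem [23], in the following form. If a measurable Hermitian matrix function $Q$ on the unit circle satisfies $\nu I\preceq Q\preceq I$, then $Q=F^*F$ almost everywhere, where $F$ and $F^{-1}$ are bounded and holomorphic in the disc.

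Transfer this statement conformally to the strip $0<\mathrm{Re}\,z<\eta$. It provides functions $F_k$ with $F_k^*F_k=I$ on the left boundary line and $F_k^*F_k=Q_k$ on the right one. Take $F_{T+1}=I$.

Seen from the point $s\eta$, with $0<s<1$, harmonic measure on the right line has mass $s$ and density

$$\beta_s(\theta)=\frac{\sin\pi s}{2(\cosh\pi\theta+\cos\pi s)} .$$

As $s\downarrow0$, $\beta_s/s\to\beta$ in $L^1$. For a bounded holomorphic matrix or vector function $F$ with $\|F\|\le1$ on the left line, subharmonicity gives

$$\log\|F(s\eta)\|^2\le\int\log\|F(\eta+\jmath\eta\theta)\|^2\,\beta_s(\theta)\,d\theta. \tag{12}$$

Put $H_k(s):=F_k(s\eta)^*F_k(s\eta)$. Applying (12) to $F_k$ and to $F_k^{-1}$ gives $\nu^sI\preceq H_k(s)\preceq I$. Along a common sequence $s\downarrow0$, the matrices $(I-H_k(s))/(2\eta s)$ therefore converge. Their limits $S_k$ satisfy the first part of (11).

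Next apply (12) to $F_{k+1}(z)e^{-zB_k}F_k(z)^{-1}$. This function is unitary on the left line. On the right line its squared norm is at most $c_k$, because $G_k\preceq c_kQ_k$. Hence

$$e^{-s\eta B_k}H_{k+1}(s)e^{-s\eta B_k}\preceq e^{2\eta s\bar c_k+o(s)}H_k(s).$$

Comparing first-order terms in $s$ gives the second part of (11).

Finally, apply (12) to $F_1(z)\omega_0$, noting that $\omega_0$ does not depend on $\theta$. This gives $\log(\omega_0^*H_1(s)\omega_0)\le-2\eta s\phi_1+o(s)$, from which the third part follows.

*Step 3: Summation by parts.* Put $J_k:=S_k-\phi_kI$. Then $\|J_k\|\le3i\ell/\eta$, $J_{T+1}=0$ and $\omega_0^*J_1\omega_0\ge0$. By (10) and (11),

$$(\mathbb E\,\omega_k^*B_k\omega_k)I-B_k\preceq J_{k+1}-J_k+d_kI. \tag{13}$$

With $s_{r+1}:=0$, define

$$t_k:=s_i(W_k)-s_{i+1}(W_k),\qquad y_k:=u_1(W_k)\wedge\dots\wedge u_i(W_k),\qquad \rho_k:=t_ky_ky_k^* .$$

Note that $y_0=\omega_0$ and $0\le t_k\le R$. Pair (13) with $\rho_k$ and sum by parts:

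$$\sum_{k=1}^Tt_k\big[\mathbb E\,\omega_k^*B_k\omega_k-y_k^*B_ky_k\big]\le\frac{3i\ell}\eta\sum_{k=1}^T\|\rho_k-\rho_{k-1}\|_*+R\sum_{k=1}^Td_k. \tag{14}$$

Let $U_k:=\sum_js_j(W_k)u_j(W_k)u_j(W_k)^{\mathsf T}$. This is the projection of $\mathcal D(W_k)$ onto the positive semidefinite cone, so

$$\|U_k-U_{k-1}\|_F\le\sqrt2\|W_k-W_{k-1}\|_F .$$

Let $\Theta$ collect the principal angles between the spans of the first $i$ frame vectors of $W_k$ and of $W_{k-1}$. The Davis–Kahan bound of [24, Thm. 2] reads $t_k\|\sin\Theta\|_F\le2\|U_k-U_{k-1}\|_F$. Also,

$$\|y_ky_k^*-y_{k-1}y_{k-1}^*\|_*=2\Big(1-\prod_j\cos^2\Theta_j\Big)^{1/2}\le2\|\sin\Theta\|_F .$$

Together with $|t_k-t_{k-1}|\le2\|U_k-U_{k-1}\|$, these bounds give

$$\|\rho_k-\rho_{k-1}\|_*\le6\|U_k-U_{k-1}\|_F\le9\|W_k-W_{k-1}\|_F .$$

Sum (14) over $i$ and remove the conditioning. By (7), the left side becomes that of Lemma 1, with $A_k'$ in place of $A_k$. By Lemma 2, restoring $A_k$ costs at most $2\sqrt rR\Lambda\delta^2$ per step. The total remainder per step is at most

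$$5r^2R\Lambda\delta^2=25r^2LR^2\delta^2\le\mu\sigma^2 .$$

This proves the lemma. ∎

### C. Proof of Theorem 1

*The surrogate for the SVD.* For every real $G$, Ky Fan's inequality gives

$$\langle G,Y(V,s)\rangle=\sum_is_i\,v_i^*\mathcal D(G)v_i\le\max_{O_1,O_2}\langle G,O_1(\mathrm{diag}\,s)O_2\rangle .$$

Thus $Y(V,s)$ lies in the convex hull of the orthogonal orbit of $\mathrm{diag}\,s$. Consequently,

$$\|Y(V,s)\|_F\le\|s\|,\qquad h_k(Y(V,s))\le h_k(\mathrm{diag}\,s). \tag{15}$$

In particular, all the matrices $Z_k^p$ and $\bar X$ have Frobenius norm at most $R$. The matrices in [S2] then satisfy $\|A\|\le LR+2LR+\gamma+\mu R\le\Lambda$.

*One inner iteration.* Write $Z=Z_k^{p-1}$ and $Y=Y(V^p,s)$, and define

$$\Psi(W):=\langle\tilde\nabla g_k(Z),W-Z\rangle+\tfrac\mu3\|W-Z\|_F^2+h_k(W)-h_k(Z).$$

Use smoothness for the first inequality below and strong convexity for the second. With $\gamma t-\mu t^2/6\le3\gamma^2/(2\mu)$, they give

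$$f_k(Z_k^p)\le f_k(Z)+\frac1{3\kappa}\Big(\Psi(Y)+\frac{3\gamma^2}{2\mu}\Big),\qquad \Psi(X_k^\star)\le f_k(X_k^\star)-f_k(Z)+\frac{3\gamma^2}{2\mu}. \tag{16}$$

The singular values of $X_k^\star$ are feasible in (4a). Hence, by (15),

$$\Psi(Y)-\Psi(X_k^\star)\le\sum_is_i(X_k^\star)\big[v_i^*Av_i-u_i(X_k^\star)^{\mathsf T}Au_i(X_k^\star)\big]. \tag{17}$$

*One epoch.* Condition on the earlier epochs, and number the steps of the current one $1,\dots,T$. Put

$$a:=\|\bar X-X_1^\star\|_F,\qquad D_p:=\frac1T\sum_{k=1}^T\mathbb E\big[f_k(Z_k^p)-f_k(X_k^\star)\big].$$

The matrices supplied to frame $p$ during the epoch depend only on the costs and on frames $1,\dots,p-1$. They are independent of the randomness of frame $p$. Lemma 1 therefore applies conditionally, with $W_0=\bar X$ and $W_k=X_k^\star$. Combined with (16) and (17), it gives

$$D_p\le\Big(1-\frac1{3\kappa}\Big)D_{p-1}+\frac1{3\kappa}\Big(\frac{\mu K}2\,\frac{a+\sigma T}T+\mu\sigma^2+\frac{3\gamma^2}\mu\Big).$$

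Since $h_k$ is even and convex, $h_k(0)\le h_k(X_k^\star)$. Assumption 3 then gives $D_0\le2\sqrt rLR^2$. By the choice of $N$, the contribution of $D_0$ to $D_N$ is at most $\delta^2D_0\le\mu\sigma^2$. Strong convexity now yields

$$\mathbb E\|Z_{k^\circ}^N-X_{k^\circ}^\star\|_F^2\le\frac{2D_N}\mu\le\frac{Ka}T+K\sigma+4\sigma^2+\frac{6\gamma^2}{\mu^2}.$$

*Successive epochs.* Truncation to rank $r$ at most doubles the distance to $X_{k^\circ}^\star$. The initial error $a_+$ of the next epoch therefore satisfies

$$a_+\le2\|Z_{k^\circ}^N-X_{k^\circ}^\star\|_F+\sigma T .$$

We have $K/T\le\sqrt{K\sigma}$ and $\sigma T\le\sqrt{K\sigma}+\sigma$. Using $8a\sqrt{K\sigma}\le a^2/2+32K\sigma$, we obtain

$$\mathbb E\,a_+^2\le\tfrac12a^2+C\big(K\sigma+\sigma^2+\gamma^2/\mu^2\big).$$

Within an epoch, the output error is at most $a+\sigma T$. Iterating the recursion gives

$$\mathcal E\le C\big(\sqrt{K\sigma}+\sigma+\gamma/\mu\big).$$

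Finally, $K=270r^2\ell\kappa R/(\eta\Lambda)$. If $\eta\Lambda=(m/m_0)^2$, substitution gives (5). If $\eta\Lambda=\delta^{-3}$, then $K\le2\sigma$, and (5) again holds. ∎

### D. Proof of Theorem 2

It suffices to treat the gradient error and the other two terms by separate problems.

For the gradient error, take $h_k=0$ and $g_k(X)=\frac\mu2\|X\mp W\|_F^2$, where $W$ has rank one and $\|W\|_F=\min\{R,\gamma/\mu\}$. The errors $e_k=\pm\mu W$ make the two problems indistinguishable. One of them thus has $\mathcal E\ge\|W\|_F$.

From now on the gradients are exact. In this appendix, redefine

$$b:=\frac{\kappa R\sqrt r}\sigma,\quad T:=\min\Big\{\Big\lfloor\frac R\sigma\Big\rfloor,\Big\lceil\frac{\sqrt{b\log d}}{2m}\Big\rceil\Big\},\quad q:=m(T-1),\quad \varepsilon:=\frac1{4T}.$$

Then $q^2\le\frac14b\log d$. If $T\ge2$, both $m^2T^4$ and $r^2q^2$ are at most $(\kappa rR/\sigma)^3\log d$. The hypothesis on $d$ makes $d$ exceed them by as large an absolute factor as needed. We show that $\mathcal E\ge\sigma T/4$, which proves the remaining part of (6).

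*A random cycle of $2T$ costs.* Fix $U\in\mathbb R^{d\times r}$ with orthonormal columns, and write $x_\perp:=(I-UU^{\mathsf T})x$. Let $O$ be a uniformly random orthogonal matrix. For $1\le k\le2T$, put

$$\chi_k:=\frac{\min\{k,2T-k\}}b,\qquad Y_k:=(1+\chi_k)UU^{\mathsf T}+B_k ,$$

where $B_k$ is symmetric, $B_kU=0$ and $\|B_k\|\le1$. Define

$$g_k(X):=\tfrac\mu2\|X-\kappa R\,OY_kO^{\mathsf T}\|_F^2,\qquad h_k:=LR\,\|\cdot\|_* .$$

Then $X_k^\star=\kappa R\chi_k\,OUU^{\mathsf T}O^{\mathsf T}$. Its norm grows by $\sigma$ per step up to $\sigma T\le R$ and then returns to zero. Assumptions 1–3 hold, and a query amounts to one product with $OY_kO^{\mathsf T}$.

Take $B_k=0$ for $k\ge T$. For $k<T$, we use the extrapolation design of Hoel and Levine [20]. Let $t_j=\cos(j\pi/m)$ for $0\le j\le m$, and let $L_j$ be the Lagrange polynomials of these nodes. The signs of $L_j(1+\chi_k)$ alternate as those of $\mathsf T_m(t_j)$ do. Hence the weights

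$$w_j:=|L_j(1+\chi_k)|/\mathsf T_m(1+\chi_k)$$

sum to one. Moreover $\mathsf T_m(1+\chi)\le\cosh(m\sqrt{2\chi})\le e^{m^2\chi}$. By the Cauchy–Schwarz inequality, every vector polynomial $y$ of degree at most $m$ satisfies

$$\|y(1+\chi_k)\|^2\le e^{2m^2\chi_k}\sum_jw_j\|y(t_j)\|^2. \tag{18}$$

Put $D:=d-r$. Since $\varepsilon D\ge2(m+1)$, there are integers $D_j$ that sum to $D$ and satisfy

$$D_j\ge(1-\varepsilon)w_jD+\frac{\varepsilon D}{4m}.$$

Split $(\mathrm{range}\,U)^\perp$ uniformly at random into orthogonal subspaces of dimensions $D_j$, with projectors $P_j$. Set $B_k:=\sum_jt_jP_j$. These splittings are independent of one another and of $O$.

*Reduction to Krylov spaces.* Fix the random seed of the algorithm. As in [19], reveal $O$ only when it is needed. Let $\mathcal V$ be the span of the query vectors so far and of their products with the matrices $OY_kO^{\mathsf T}$ that were queried. Put $\mathcal W:=O^{\mathsf T}\mathcal V$.

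When a query has a new direction orthogonal to $\mathcal V$, its image under $O^{\mathsf T}$ is uniform on the unit sphere of $\mathcal W^\perp$. Realize this image as the normalized projection onto $\mathcal W^\perp$ of the next of $q$ independent Gaussian vectors $\xi_1,\dots,\xi_q$, drawn in advance. When a product with $Y_k$ has a new direction orthogonal to $\mathcal W$, draw its image under $O$ uniformly from the unit sphere of $\mathcal V^\perp$. At each stage, the unrevealed part of $O$ is a uniformly random isometry from $\mathcal W^\perp$ onto $\mathcal V^\perp$.

Let $\mathcal K_k$ be the sum of $\mathrm{span}\{\xi_1,\dots,\xi_q\}$ and the space $\mathcal W$ after step $k<T$. Then $\dim\mathcal K_k\le2q$, the space $\mathcal K_{k-1}$ is independent of $B_k$, and

$$\mathcal K_k\subseteq\mathcal K_{k-1}+Y_k\mathcal K_{k-1}+\dots+Y_k^m\mathcal K_{k-1}. \tag{19}$$

*Growth of the overlap.* Let $o_k$ be the least number such that $\|U^{\mathsf T}x\|^2\le o_k\|x_\perp\|^2$ on $\mathcal K_k$. We claim that $o_{T-1}\le1$ with probability at least $1/2$. This is trivial for $T=1$, so let $T\ge2$.

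Since $\mathbb E\|P_{\mathcal K_0}U\|_F^2=rq/d$, Markov's inequality gives $o_0\le8rq/d$ with probability at least $3/4$.

Concentration of random projections and a $1/4$-net [25, Lemma 5.3.2 and Sec. 4.4] show that

$$\|P_jx_\perp\|^2\ge(1-\varepsilon)\frac{D_j}D\|x_\perp\|^2\quad\text{for all }x\in\mathcal K_{k-1}, \tag{20}$$

except with probability at most $2\cdot9^{2q}e^{-c\varepsilon^2D_j}$. Here $\varepsilon^2D_j\ge cd/(mT^3)$, which is a large multiple of $q$. There are at most $2q$ pairs $(k,j)$. Thus (20) holds for all of them with probability at least $3/4$.

By (19), each $y\in\mathcal K_k$ equals $\sum_{a=0}^mY_k^ax_a$ with $x_a\in\mathcal K_{k-1}$. Put $x(t):=\sum_at^ax_a$. Then

$$U^{\mathsf T}y=U^{\mathsf T}x(1+\chi_k),\qquad y_\perp=\sum_jP_j\,x(t_j)_\perp .$$

From (18) and (20),

$$\|U^{\mathsf T}y\|^2\le e^{2m^2\chi_k}o_{k-1}\sum_jw_j\|x(t_j)_\perp\|^2\le\frac{e^{2m^2\chi_k}}{(1-\varepsilon)^2}\,o_{k-1}\|y_\perp\|^2 .$$

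Now $2m^2\sum_{k<T}\chi_k\le2q^2/b\le\frac12\log d$ and $(1-\varepsilon)^{-2T}\le2$. Therefore $o_{T-1}\le16rq/\sqrt d\le1$, as claimed.

*The error at time $T$.* The output $X_T$ is determined by what has been revealed during the first $T-1$ steps. If $o_{T-1}\le1$, then $\|U^{\mathsf T}P_{\mathcal W}U\|\le1/2$.

Couple two completions $O',O''$, each with the conditional law of $O$, so that they map the range of $(I-P_{\mathcal W})U$ to orthogonal subspaces. Then $(O'U)^{\mathsf T}O''U=U^{\mathsf T}P_{\mathcal W}U$. The two corresponding minimizers are at distance

$$\frac{\sigma T}{\sqrt r}\big(2r-2\|U^{\mathsf T}P_{\mathcal W}U\|_F^2\big)^{1/2}\ge\sigma T .$$

By the triangle inequality, the conditional expected error is at least $\sigma T/2$. Hence $\mathbb E\|X_T-X_T^\star\|_F\ge\sigma T/4$.

*Repeating the cycle.* The argument holds after any fixed sequence of earlier cycles. By averaging, some realization of the next cycle has error at least $\sigma T/4$ at its peak, in expectation over the algorithm alone. Choose such realizations one after another. Each cycle ends with minimizer zero, so the resulting fixed sequence satisfies Assumption 3, and it has $\mathcal E\ge\sigma T/4$. ∎
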